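# PRICES PAY FOR THE WAIT: A SHORT REGRET PROOF FOR DELAYED RESOURCE RENEWAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Delayed Replenishable Bandits with Knapsacks (BwDRK), a pull is paid for at once, but the resources it returns arrive up to $\bar d$ rounds late. The paper that introduced the model proves an $\widetilde O(\sqrt T)$ regret bound for a reserve-paced primal-dual algorithm. Its proof controls shortages through a shadow budget, a negative-drift condition and an exponential maximal inequality. We prove the same theorem, for the same algorithm and step sizes, without these tools. We stop at the first shortage and add two telescoping inequalities, in which the total resource charge cancels. The only probabilistic step is taking conditional expectations. The resulting bound has explicit constants and no liquidity term. It also shows that the unpaced algorithm has $O(\sqrt T)$ regret against the full instantaneous-renewal LP.

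## 1 INTRODUCTION

Bandits with Knapsacks (BwK) models learning under budgets that may never be overdrawn (Badanidiyuru et al., 2018). In its replenishable variants, an action can also return resources (Kumar & Kleinberg, 2022; Bernasconi et al., 2024). *Spend Now, Earn Later* (Anonymous, 2026), which we call the source paper, delays these returns. A learner can then run short while the resources it has earned are still in transit.

The main result of the source paper is its Theorem 4.11, a regret bound for a primal-dual algorithm that mixes each decision with a safe baseline. The proof splits regret into primal, dual and liquidity terms and bounds each separately. The liquidity term needs the longest chain of arguments. Lost rounds are bounded by a maximum prefix deficit, the baseline gives that deficit a negative drift, and a tail bound for the maximum is converted into an expectation bound.

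This chain can be removed. Let $n$ be the number of rounds before the first shortage, and let $\sum_{t\le n}\langle\boldsymbol\lambda_t,\mathbf v_t\rangle$ be the algorithm's overspending valued at its own dual prices. Up to $O(\sqrt T)$, this charge is at least the number $T-n$ of remaining rounds. In expectation, and again up to $O(\sqrt T)$, it is at most the algorithm's reward surplus over the comparator in the first $n$ rounds. So the surplus pays for the remaining rounds, and $T-n$ need not be shown to be small.

Without delays, this cancellation is a known technique (Immorlica et al., 2022; Castiglioni et al., 2022; Balseiro et al., 2023). We show that it survives delayed renewal once a single linear term is added to the usual dual potential. Appendix B gives further attribution.

**Contributions.**

- We give a self-contained proof of Theorem 4.11 of the source paper from two short propositions. It uses no concentration inequality and no drift condition.
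- We analyze the delayed prices with one potential, which avoids reordering the feedback and counting intervening updates. On the primal side, one inequality replaces the separate bias and second-moment estimates.
- The same proof removes all dependence on the safety margin and covers every mixing weight, including zero.

## 2 Model and Benchmark

We use the model of the source paper. There are $T$ rounds, $d$ resources, and a set $\mathcal A$ of $K$ arms. In round $t$, arm $a$ has a reward $R_t(a)\in[0,1]$, a consumption $\mathbf C_t(a)\in[0,1]^d$, a replenishment $\mathbf G_t(a)\in[0,1]^d$, and an integer delay $E_t(a)\ge0$. These outcomes are i.i.d. across rounds and independent of the learner's random seeds. They may be dependent within a round. Only the pulled arm is observed. All outcomes of the null arm $a_0\in\mathcal A$ are zero. We take $K\ge2$, since otherwise the regret is zero.

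**Assumption 2.1 (Delays and budgets).** Every delay is at most a known integer $\bar d$, and each arrival identifies the pull that caused it. Resource $j$ starts with budget $\rho_jT$, where $\rho_j\in(0,1]$.

Write $\rho_{\min}:=\min_j\rho_j$ and $M:=1+\bar d$.

**Budget dynamics.** Let $a_s$ be the arm pulled in round $s$. Once the arrivals of round $t$ have been credited, resource $j$ has budget

$$B_{j,t}=\rho_jT-\sum_{s<t}C_{j,s}(a_s)+\sum_{s<t}G_{j,s}(a_s)\,\mathbb I\{s+E_s(a_s)<t\}.\tag{1}$$

Round $t$ is *active* if $B_{j,t}\ge1$ for all $j$. Otherwise there is a *shortage* and the null arm is played. The total reward is $\mathrm{REW}(T):=\sum_{t\le T}R_t(a_t)$.

**Instantaneous and reserve-aware benchmarks.** For $x\in\Delta(\mathcal A)$, let $\bar r(x)$, $\bar{\mathbf c}(x)$ and $\bar{\mathbf g}(x)$ be the mean reward, consumption and replenishment of an arm drawn from $x$. Call $x$ *LP-feasible* if $\bar{\mathbf c}(x)-\bar{\mathbf g}(x)\le\boldsymbol\rho$ coordinatewise. Given a baseline $x^{\rm s}\in\Delta(\mathcal A)$ and a weight $\alpha\in[0,1)$, put $z^\alpha:=(1-\alpha)z+\alpha x^{\rm s}$. The two benchmarks are

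$$\mathrm{OPT}^{\rm LP}:=\max_{x\text{ LP-feasible}}\bar r(x),\qquad \mathrm{OPT}^{\rm mix}_\alpha:=\max_{z\in\Delta(\mathcal A)}\bar r(z^\alpha).$$

## 3 Queue-Aware Primal-Dual Algorithm

This section restates the reserve-paced algorithm of the source paper, with the parameters used in the proof of its Theorem 4.11. The case $\alpha=0$ is its Algorithm 1.

### 3.1 Lagrangian losses

Prices lie in $\Lambda:=\{\boldsymbol\lambda\in\mathbb R^d_+:\|\boldsymbol\lambda\|_1\le1/\rho_{\min}\}$. Let $U_{\rm P}:=1+2/\rho_{\min}$. If $\boldsymbol\lambda_t$ is the price used in round $t$, define

$$\mathbf v_t(a):=\mathbf C_t(a)-\mathbf G_t(a)-\boldsymbol\rho,\qquad U_t(a):=R_t(a)-\langle\boldsymbol\lambda_t,\mathbf v_t(a)\rangle,\qquad \ell_t(a):=\frac{U_{\rm P}-U_t(a)}{2U_{\rm P}}.$$

We abbreviate $\mathbf v_t:=\mathbf v_t(a_t)$ and write $\|\cdot\|$ for the Euclidean norm. The coordinates of $\mathbf v_t(a)$ lie in $[-2,1]$, so $\|\mathbf v_t\|\le2\sqrt d$ and $\ell_t(a)\in[0,1]$. The primal and dual step sizes are

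$$\eta:=\min\left\{\frac12,\sqrt{\frac{(1-\alpha)M\ln K}{KT}}\right\},\qquad \theta:=\frac1{2\rho_{\min}\sqrt{dMT}}.$$

### 3.2 Protocol

The algorithm keeps a price $\boldsymbol\lambda$, initially $\mathbf 0$, and $M$ learners. Each learner holds a distribution on $\mathcal A$, initially uniform. An active round $t$ involves two events.

**Opening.** Choose a free learner and let $\pi_t$ be its distribution. Set $\boldsymbol\lambda_t:=\boldsymbol\lambda$, pull $a_t\sim q_t:=(1-\alpha)\pi_t+\alpha x^{\rm s}$, and mark the learner busy.

**Closing.** This happens when the replenishment arrives, at the start of round $t+E_t(a_t)+1$, or immediately if $a_t=a_0$. The price is updated by Euclidean projection,

$$\boldsymbol\lambda\leftarrow\Pi_\Lambda(\boldsymbol\lambda+\theta\mathbf v_t),\tag{2}$$

and the learner is freed with the EXP3-IX update

$$\pi_t^+(a)\propto\pi_t(a)\,e^{-y_t\mathbb I\{a=a_t\}},\qquad y_t:=\frac{\eta\,\ell_t(a_t)}{q_t(a_t)+\eta/2}.\tag{3}$$

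Simultaneous arrivals are closed one at a time. Shortage rounds are never opened.

After the arrivals of round $t$, only rounds $t-\bar d,\dots,t-1$ can still be open. Hence **at most $\bar d$ rounds are open just before a decision, and at most $M$ at any moment**. In particular, a free learner always exists. The proof uses the delay bound only through this fact.

## 4 Analysis

We ask what pays for the rounds from the first shortage onward, and what the algorithm earns before it. One quantity answers both questions. Let $n$ be the number of rounds before the first shortage, with $n=T$ if none occurs, and put

$$S_{\rm P}:=\sqrt{(1-\alpha)KMT\ln K},\qquad S_{\rm D}:=\frac{\sqrt{dMT}}{\rho_{\min}}.$$

Assumption 2.1 is in force throughout. The two propositions below are proved in Appendix A.

### 4.1 Liquidity accounting through prices

**Proposition 4.1 (The charge covers the remaining rounds).** On every trajectory,

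$$T-n-\sum_{t\le n}\langle\boldsymbol\lambda_t,\mathbf v_t\rangle\le4S_{\rm D}.$$

This statement is deterministic and holds however the arms are chosen.

### 4.2 Comparator regret

**Proposition 4.2 (The reward surplus covers the charge).** If $z\in\Delta(\mathcal A)$ and $x=z^\alpha$ is LP-feasible, then

$$\mathbb E\left[n\,\bar r(x)-\sum_{t\le n}R_t(a_t)+\sum_{t\le n}\langle\boldsymbol\lambda_t,\mathbf v_t\rangle\right]\le5U_{\rm P}S_{\rm P}.$$

**Theorem 4.3 (Regret against any feasible mixture).** For every $\alpha\in[0,1)$, every baseline $x^{\rm s}$, and every LP-feasible $x=z^\alpha$,

$$\mathbb E[T\bar r(x)-\mathrm{REW}(T)]\le5U_{\rm P}\sqrt{(1-\alpha)K(1+\bar d)T\ln K}+\frac{4\sqrt{d(1+\bar d)T}}{\rho_{\min}}.$$

*Proof.* Rewards are nonnegative and $\bar r(x)\le1$, so

$$T\bar r(x)-\mathrm{REW}(T)\le(T-n)+n\,\bar r(x)-\sum_{t\le n}R_t(a_t).$$

Take expectations and add the two propositions. The charges cancel. □

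### 4.3 Reserve-aware and instantaneous guarantees

**Corollary 4.4 (Complete reserve-aware guarantee).** Suppose that $\bar c_j(x^{\rm s})-\bar g_j(x^{\rm s})\le\rho_j-\gamma_0$ for all $j$. Let $0<\gamma<\gamma_0$ and

$$\max_j\frac{1-\rho_j+\gamma}{1-\rho_j+\gamma_0}\le\alpha<1.$$

Then $\mathbb E[T\,\mathrm{OPT}^{\rm mix}_\alpha-\mathrm{REW}(T)]\le5U_{\rm P}S_{\rm P}+4S_{\rm D}$.

*Proof.* For every $z$ and $j$,

$$\bar c_j(z^\alpha)-\bar g_j(z^\alpha)\le(1-\alpha)+\alpha(\rho_j-\gamma_0)=1-\alpha(1-\rho_j+\gamma_0)\le\rho_j-\gamma.$$

So every $z^\alpha$ is LP-feasible, and Theorem 4.3 applies to the best one. □

These are exactly the hypotheses of Theorem 4.11 of the source paper. That theorem bounds the same regret by

$$\frac{\mathrm{OPT}^{\rm mix}_\alpha}{\rho_{\min}}\left(1+\bar d+\frac4\gamma\log\frac{dT^2}{1-e^{-\gamma^2/8}}\right)+\frac{\mathrm{OPT}^{\rm mix}_\alpha}{T}+C'_PU_{\rm P}S_{\rm P}+C_DS_{\rm D}$$

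for universal constants $C'_P$ and $C_D$. The first two terms are nonnegative. Corollary 4.4 therefore proves the theorem in full, with $C'_P=5$ and $C_D=4$, and shows that those two terms can be deleted.

The safety of the baseline was used only to make the comparator feasible. Taking $\alpha=0$ and an optimal LP solution in Theorem 4.3 gives a second consequence.

**Corollary 4.5 (Instantaneous LP regret).** The unpaced algorithm satisfies

$$\mathbb E[T\,\mathrm{OPT}^{\rm LP}-\mathrm{REW}(T)]\le5U_{\rm P}\sqrt{K(1+\bar d)T\ln K}+\frac{4\sqrt{d(1+\bar d)T}}{\rho_{\min}}.$$

The corresponding bound in Section 4.3 of the source paper has an extra term proportional to the expected number of shortage rounds. That term is controlled there only under additional slack or buffer conditions.

## 5 Conclusion

The regret guarantee for BwDRK follows from two telescoping sums stopped at the first shortage. Delay enters only through the number of open rounds, which bounds the missing replenishment, the pending price updates and the number of learners. The argument bypasses the source paper's logarithmic bound on the number of shortage rounds (its Proposition 4.10) and does not reprove it. That bound remains useful when uninterrupted operation is itself a goal.

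## REFERENCES

Anonymous. Spend now, earn later: A bandit framework for delayed resource renewal. Manuscript under review for ICLR 2027, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 65(3), 2018.

S. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 71(1), 2023.

M. Bernasconi, M. Castiglioni, A. Celli, and F. Fusco. Bandits with replenishable knapsacks: the best of both worlds. In *ICLR*, 2024.

M. Castiglioni, A. Celli, and C. Kroer. Online learning with knapsacks: the best of both worlds. In *ICML*, 2022. Extended version: arXiv:2202.13710.

E. F. Chiefari, F. E. Stradi, and A. Marchesi. Online resource allocation with replenishable budgets. arXiv:2609.35384, 2026.

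N. Immorlica, K. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 69(6), 2022.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *NeurIPS*, 2014.

R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. In *NeurIPS*, 2022.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4), 2017.

K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638, 2022.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*, 2015.

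K. Quanrud and D. Khashabi. Online learning with adversarial delays. In *NeurIPS*, 2015.

M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7), 2002.

M. Zhang, Y. Zhang, H. Luo, and P. Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Omitted Proofs

The two proofs are independent of each other and invoke no result from the references.

### A.1 Liquidity accounting through prices

*Proof of Proposition 4.1.* We first choose a comparison price $\mathbf u\in\Lambda$ such that

$$T-n\le\sum_{t\le n}\langle\mathbf u,\mathbf v_t\rangle+S_{\rm D}.\tag{4}$$

If $n=T$, take $\mathbf u=\mathbf 0$. Otherwise some resource $j$ is short in round $n+1$, when at most $\min\{\bar d,n\}$ replenishments are outstanding. By (1),

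$$1>B_{j,n+1}\ge\rho_j(T-n)-\sum_{t\le n}v_{j,t}-\min\{\bar d,n\}.$$

Since $1+\min\{\bar d,n\}\le\min\{M,T\}\le\sqrt{MT}$, the choice $\mathbf u=\mathbf e_j/\rho_j$ gives (4).

Now follow the run through the opening of round $n$. Then, for the analysis only, close the rounds that remain open, in any order, using (2). This leaves $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_n$ unchanged. At each moment let $\mathbf V$ be the sum of $\mathbf v_s$ over the open rounds $s$, and define

$$\Psi:=\frac{\|\boldsymbol\lambda-\mathbf u\|^2}{2\theta}+\langle\boldsymbol\lambda-\mathbf u,\mathbf V\rangle.$$

We are working on a fixed trajectory, so $\mathbf u$ and $\mathbf V$ need not be known to the algorithm.

Opening round $t$ changes $\Psi$ by exactly $\langle\boldsymbol\lambda_t-\mathbf u,\mathbf v_t\rangle$.

Closing round $t$ replaces $\boldsymbol\lambda$ by $\boldsymbol\lambda'=\Pi_\Lambda(\boldsymbol\lambda+\theta\mathbf v_t)$ and $\mathbf V$ by $\mathbf V'=\mathbf V-\mathbf v_t$. At most $\bar d$ rounds remain open, so $\|\mathbf V'\|\le2\bar d\sqrt d$. Projection is nonexpansive, so $\|\boldsymbol\lambda'-\mathbf u\|\le\|\boldsymbol\lambda-\mathbf u+\theta\mathbf v_t\|$ and $\|\boldsymbol\lambda'-\boldsymbol\lambda\|\le\theta\|\mathbf v_t\|$. The change in $\Psi$ is therefore

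$$\begin{aligned}
&\frac{\|\boldsymbol\lambda'-\mathbf u\|^2-\|\boldsymbol\lambda-\mathbf u\|^2}{2\theta}-\langle\boldsymbol\lambda-\mathbf u,\mathbf v_t\rangle+\langle\boldsymbol\lambda'-\boldsymbol\lambda,\mathbf V'\rangle\\
&\qquad\le\frac\theta2\|\mathbf v_t\|^2+\theta\|\mathbf v_t\|\,\|\mathbf V'\|\le4\theta dM.
\end{aligned}$$

Initially $\Psi=\|\mathbf u\|^2/(2\theta)\le S_{\rm D}$. At the end $\mathbf V=\mathbf 0$, so $\Psi\ge0$. Summing over the $n$ openings and $n$ closings gives

$$\sum_{t\le n}\langle\mathbf u-\boldsymbol\lambda_t,\mathbf v_t\rangle\le S_{\rm D}+4\theta dMT=3S_{\rm D}.$$

Together with (4), this proves the proposition. □

### A.2 Comparator regret

*Proof of Proposition 4.2.* Write $\beta:=1-\alpha$, so that $q_t\ge\beta\pi_t$ and $q_t-x=\beta(\pi_t-z)$. For $t\le n$ define

$$\Delta_t:=\sum_az(a)\ln\frac{\pi_t^+(a)}{\pi_t(a)}.$$

A learner used in round $t$ holds $\pi_t^+$ when it is next used. Hence the $\Delta_t$ belonging to one learner telescope. Its probabilities start at $1/K$ and never exceed $1$, so summing over the $M$ learners gives

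$$\sum_{t\le n}\Delta_t\le M\ln K.\tag{5}$$

Next we bound $\Delta_t$ from below. By (3) and the inequalities $-\ln(1-w)\ge w$ and $1-e^{-y}\ge y/(1+y)$,

$$\begin{aligned}
\Delta_t&=-\ln\!\big(1-\pi_t(a_t)(1-e^{-y_t})\big)-z(a_t)y_t\\
&\ge\pi_t(a_t)\frac{y_t}{1+y_t}-z(a_t)y_t\\
&\ge\eta\,\ell_t(a_t)\left(\frac{\pi_t(a_t)}{q_t(a_t)+3\eta/2}-\frac{z(a_t)}{q_t(a_t)+\eta/2}\right),
\end{aligned}$$

where the last step uses $\ell_t(a_t)\le1$.

Let $\mathcal H_t$ be generated by all outcomes and choices of the rounds before $t$, including undelivered replenishments, and by the choice of learner in round $t$. It determines the event $\{t\le n\}$ and, on that event, $\boldsymbol\lambda_t$, $\pi_t$ and $q_t$. Let $\mathbb E_t$ denote expectation given $\mathcal H_t$ and the round-$t$ outcomes of all arms. Under $\mathbb E_t$ the vector $\ell_t$ is fixed and $a_t\sim q_t$. Since $q_t\ge\beta\pi_t$, every arm satisfies

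$$\frac{q_t(a)\pi_t(a)}{q_t(a)+3\eta/2}=\pi_t(a)-\frac{3\eta}{2}\cdot\frac{\pi_t(a)}{q_t(a)+3\eta/2}\ge\pi_t(a)-\frac{3\eta}{2\beta}.$$

Averaging the lower bound on $\Delta_t$ over $a_t$ therefore gives, on $\{t\le n\}$,

$$\mathbb E_t[\Delta_t]\ge\eta\langle\pi_t-z,\ell_t\rangle-\frac{3\eta^2K}{2\beta}.$$

Multiply by $(\beta/\eta)\,\mathbb I\{t\le n\}$, sum over $t$, take expectations and apply (5):

$$\mathbb E\sum_{t\le n}\langle q_t-x,\ell_t\rangle\le\frac{\beta M\ln K}{\eta}+\frac32\eta KT.\tag{6}$$

Note that $\eta=\min\{1/2,\,S_{\rm P}/(KT)\}$. If $\eta=S_{\rm P}/(KT)$, the right side of (6) equals $\frac52S_{\rm P}$. Otherwise $KT<2S_{\rm P}$, and the left side is at most $T<2S_{\rm P}$ because losses lie in $[0,1]$. In both cases the left side is at most $\frac52S_{\rm P}$.

Finally, the definition of $\ell_t$ gives

$$2U_{\rm P}\langle q_t-x,\ell_t\rangle=\langle x,U_t\rangle-\mathbb E_t\big[R_t(a_t)-\langle\boldsymbol\lambda_t,\mathbf v_t\rangle\big].$$

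The round-$t$ outcomes are independent of $\mathcal H_t$, the mixture $x$ is LP-feasible, and $\boldsymbol\lambda_t\ge\mathbf 0$. So on $\{t\le n\}$,

$$\mathbb E[\langle x,U_t\rangle\mid\mathcal H_t]=\bar r(x)+\langle\boldsymbol\lambda_t,\boldsymbol\rho-\bar{\mathbf c}(x)+\bar{\mathbf g}(x)\rangle\ge\bar r(x).$$

Summing over $t\le n$ and taking expectations,

$$\mathbb E\sum_{t\le n}\big(\bar r(x)-R_t(a_t)+\langle\boldsymbol\lambda_t,\mathbf v_t\rangle\big)\le2U_{\rm P}\,\mathbb E\sum_{t\le n}\langle q_t-x,\ell_t\rangle\le5U_{\rm P}S_{\rm P}.\qquad\square$$

## B Related Works

**Delayed resource renewal.** The model, the algorithm and the reserve-aware theorem are due to Anonymous (2026), whose proof is the only earlier one we know. We reuse three of its elementary calculations, each rederived above: the budget balance at the first shortage (its Lemma A.2), the utility of a feasible comparator (Lemma 4.2), and the feasibility of safe mixtures (Proposition 4.8). The main difference is the comparison price. The source paper bounds dual regret against $\mathbf 0$, so shortages need a separate probabilistic argument (Assumption 4.9, Lemma A.8 and Proposition 4.10). Its Proposition 4.12 does consider the price $\mathbf e_j/\rho_{\min}$, but leaves the charge as a residual term and is not used in the regret proof. In addition, the potential $\Psi$ replaces its Lemmas A.6 and A.7, and the derivation of (6) replaces its Lemmas A.4, A.5 and A.9.

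**Bandits with knapsacks and replenishable resources.** Paying for early stopping by pricing the exhausted resource is the method of Immorlica et al. (2022), Castiglioni et al. (2022) and Balseiro et al. (2023). These are the closest precedents for our argument. Bernasconi et al. (2024) treat immediate replenishment by splitting the horizon at the last shortage and using a weakly adaptive dual learner. Chiefari et al. (2026) offset forced rounds against the dual penalty when replenishment is immediate and requests are seen before acting. In those two models the void action may restore budget. The null arm of BwDRK does not, and the first shortage suffices for our bound.

**Online learning with delayed feedback.** Pools of non-delayed learners go back to Weinberger & Ordentlich (2002) and Joulani et al. (2013). The squared-distance analysis of online gradient steps is due to Zinkevich (2003), and Quanrud & Khashabi (2015) give regret bounds under delay. Our potential can be written as

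$$\Psi=\frac{\|\boldsymbol\lambda+\theta\mathbf V-\mathbf u\|^2}{2\theta}-\frac\theta2\|\mathbf V\|^2.$$

It is thus a form of the virtual-iterate method from asynchronous optimization (Mania et al., 2017; Mishchenko et al., 2022), adapted to projected updates.

**Exponential weights.** The logarithmic telescope (5) is the standard one for exponential weights (Auer et al., 2002), and implicit exploration is due to Kocák et al. (2014) and Neu (2015). Using $e^{-y}\le1/(1+y)$ in place of a quadratic expansion is also a known device; see, for example, Zhang et al. (2026, Proposition A.4). Here it turns the second-order term into a shift of the estimator's denominator from $\eta/2$ to $3\eta/2$, so no second moment has to be computed.
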